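# Top Arm Identification with Batches of Varying Size: A Sharp Deadline Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

In a batch multi-armed bandit (MAB), arms are pulled in groups, and no arm may be pulled more than $r$ times in one group. We let the batch size change over time and ask which sequences of sizes suffice to find the top-$k$ arms. For Gaussian rewards with many arms and a fixed gap, we answer this for every instance and every sequence, including the leading constant. Each arm has an explicit list of sampling deadlines, and the threshold for identification is the point at which all deadlines can be met. Below the threshold, every algorithm fails with probability tending to one. When most arms have nearly the same mean, a fixed confidence algorithm attains the threshold without knowing the means or the future batch sizes. Its confidence intervals come from clustering the arms' reward histories. As consequences, we obtain the exact batch complexity for constant batch size, show that large batches are best used first, and compute the cost of using them last.

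## 1 Introduction

We study exact identification of the $k$ best of $n$ arms. A pull of arm $i$ returns an independent $\mathcal N(\mu_i,1)$ reward, where $1\ge\mu_1\ge\dots\ge\mu_n\ge0$ and $\mu_k-\mu_{k+1}\ge\Delta>0$. The arms are presented in an unknown order. We call arms $1,\dots,k$ the top arms.

Jun, Jamieson, Nowak, and Zhu [12] introduced the $(b,r)$-batch setting, in which a round consists of at most $b$ pulls, at most $r$ of them on any one arm. They left lower bounds and unequal batch sizes for future work. We allow a *schedule* of integers $b_1,b_2,\dots\in[1,rn]$, so that batch $t$ holds at most $b_t$ pulls. This raises a question that has no counterpart for equal sizes: **which schedules are sufficient, and does the order of the batches matter?**

Consider the Twitter application of [12], where a rate limit bounds the number of users one can follow. Suppose the limit can be lifted for one week of a study. Using that week early reveals the promising users sooner. Using it late allows the extra observations to be targeted better.

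Two requirements are evident. The total number of pulls must suffice for a sequential algorithm, and the number of batches must suffice when every arm is observed in every batch. These are not enough. A top arm can resemble an ordinary arm for a long time, and once it stands out, it can be pulled only $r$ times per batch. Ordinary arms must therefore be sampled early enough to leave time for such discoveries. We turn this observation into a deterministic scheduling problem with optimal length $B^*$, and prove the following.

- No algorithm succeeds in noticeably fewer than $B^*$ batches, even if it knows the means up to order (Section 3).
- In the fixed confidence setting, BatchLinkage stops after about $B^*$ batches whenever most arms have nearly the same mean. It needs neither the means nor the future schedule (Section 4).
- In the fixed budget setting, BatchPlan uses the schedule and the unordered means to attain $B^*$ on every instance (Section 5).

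Section 6 solves the worst case instance explicitly. There, reversing the order of a list of batches can multiply the smallest resolvable gap by nearly $1+\sqrt{\log n/\log k}$, and no reordering does worse.

Throughout, $n\to\infty$ with $\Delta$ fixed and $r=o(\log n)$. The means, $k$, and the schedule may depend on $n$. We write
$$L=\log n,\qquad b=\min_t b_t,\qquad M=nL/b .$$
Note that $rM\ge L$ and $M\to\infty$. Our bounds agree to within $\varepsilon M$ batches for every fixed $\varepsilon>0$. This determines the leading constant when $b=\Omega(rn)$. It also does so when all $b_t=O(b)$ and $\min\{k,n-k\}\ge n^{\Omega(1)}$, since $B^*=\Omega(M)$ in both cases.

## 2 Related Work

BatchRacing and BatchSAR [12] give upper bounds for constant batch size, and Grover et al. [9] extend the model to delayed feedback. The bounds in [12] hold for finite $n$ and arbitrary gaps, but come without matching lower bounds. Other work on batched bandits lets the algorithm choose the batch sizes and places no limit on repeated pulls [1, 14, 16].

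For sequential sampling, exact constants are known when the failure rate tends to zero on a fixed instance [8]. Cohen and Zhao [7] treat several observations per round in the same limit. That limit removes the multiplicity terms $\log k$ and $\log n$, which determine our threshold. Simchowitz et al. [15] and Chen et al. [6] showed that such terms are necessary at moderate confidence, and [6] is instance optimal up to constant and doubly logarithmic factors. For $k=1$, the instance complexity is now known up to constants [2, 17]. As in these works, our lower bound averages over the order of the arms.

The closest sharp results concern sparse recovery with $k$ means equal to $\Delta$ and the rest zero. Uniform sampling needs $2(\sqrt{\log k}+\sqrt{\log(n-k)})^2/\Delta^2$ pulls per arm, by Butucea et al. [4]. Sequential sampling needs $2\log k/\Delta^2$ pulls per arm on average, by Malloy and Nowak [13]; see also Castro [5]. On this instance, these two quantities are the two ends of our list of deadlines. To our knowledge, the intermediate deadlines and the threshold for general means are new.

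Our tools include the flow formulation of deadline scheduling due to Horn [10] and the familiar idea of connecting sample points through occupied grid cells. For constant batch size, our formula has the form of Hu's formula for scheduling trees [11].

## 3 The Deadline Condition

Define the multiplicity of arm $i$ by $N_i=|\{j:|\mu_j-\mu_i|\le1/L\}|$, and let $h_i=\log N_i$. Fix a partition of $[0,1]$ into at most $L+1$ intervals of length at most $1/L$, which we call *bins*. Counting within bins gives
$$\sum_i 1/N_i\le L+1. \tag{1}$$

For $x\in[0,1]$ and $u,s\ge0$, call $(x,u,s)$ **ambiguous** if there are arms $i\le k<j$ and a real $z$ with
$$u(x-\mu_l)^2+s(z-\mu_l)^2\le 2h_l\qquad\text{for } l\in\{i,j\}. \tag{2}$$
Informally, some top arm and some non-top arm can both look like mean $x$ for $u$ pulls and then like mean $z$ for $s$ more. Define
$$D=\max_{i\le k<j}\frac{2(\sqrt{h_i}+\sqrt{h_j})^2}{(\mu_i-\mu_j)^2},\qquad R(x,s)=\max\{u:(x,u,s)\text{ is ambiguous}\},$$
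with $R(x,s)=0$ if there is no such $u$. Thus $D$ is the largest $s$ for which $(x,0,s)$ is ambiguous. The quantity $R(x,s)$ is the number of pulls that an arm resembling $x$ must already have received when only $s$ further pulls are possible.

Let $T_a(t)$ denote the number of pulls of arm $a$ in the first $t$ batches.

**Definition.** An integer $B$ is **feasible** if $rB\ge D$ and some deterministic, possibly fractional, allocation obeying the limits $b_t$ and $r$ satisfies
$$T_a(t)\ \ge\ R\big(\mu_a,\ r(B-t)\big)\qquad\text{for all arms } a\text{ and all } 0\le t\le B. \tag{3}$$
Let $B^*$ be the least feasible $B$.

Proofs of the numbered results are in the supplementary material.

**Theorem 1.** *Fix $\varepsilon>0$ and present the arms in uniformly random order. Any algorithm that uses at most $B^*-\varepsilon M$ batches outputs the top-$k$ arms with probability $o(1)$. This holds even if it knows the schedule and the means up to order.*

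In particular, an algorithm with failure rate $\delta$ stops by this time with probability at most $\delta+o(1)$.

The next result describes the effect of order. Let $W(s)=\sum_aR(\mu_a,s)$.

**Proposition 1.** *(i) If $B$ is feasible and $b_t<b_{t+1}$ for some $t<B$, then $B$ remains feasible after these two sizes are exchanged.*

*(ii) For a nondecreasing schedule, $B$ is feasible if and only if $rB\ge D$ and $b_1+\dots+b_t\ge W(r(B-t))$ for all $t\le B$. For constant batch size,*
$$B^*=\max_{0\le s\le D}\Big\{\frac sr+\frac{W(s)}b\Big\}+O(1). \tag{4}$$

By (i), decreasing order is best and increasing order is worst, on every instance. The choices $s=0$ and $s=D$ in (4) give the two evident requirements. When $b=r=1$, Theorem 1 and Theorem 3 below identify the sequential sample complexity as
$$\sum_{a\le k}\max_{j>k}\frac{2\log N_j}{(\mu_a-\mu_j)^2}+\sum_{a>k}\max_{i\le k}\frac{2\log N_i}{(\mu_i-\mu_a)^2}+o(n\log n).$$

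## 4 The Fixed Confidence Setting

Here the algorithm decides when to stop, and it must be correct with probability at least $1-\delta$ on every instance. A union bound over arms charges $\log n$ to every confidence interval, whereas (2) charges only the unknown $\log N_i$. We avoid estimating these multiplicities. If one arm strays far from its mean, then many similar arms stray slightly less, and they form a trail back to that mean.

Fix $\gamma\in(0,1)$, and let $\ell=\lceil\gamma L\rceil$ and $d=\lceil\gamma^{-3/2}\rceil$. Split the first $d\ell$ rewards of arm $a$ into $d$ blocks of length $\ell$, with averages $Y_a=(Y_{a,1},\dots,Y_{a,d})$. These rewards may be regarded as drawn in advance. The word "block" always refers to one of these $d$ blocks.

**Lemma 1.** *For $n\ge n_0(\gamma)$ and any means in $[0,1]$, the following holds with probability at least $1-n^{-\gamma^3/32}$. For every arm $a$ there are arms $a=a_0,a_1,\dots,a_m$ with*
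$$\|Y_{a_q}-Y_{a_{q+1}}\|_\infty\le\gamma\ \text{ for all } q<m,\qquad \|Y_{a_m}-\mu_a\mathbf 1\|_\infty\le\gamma .$$

Once every arm has completed a block, call two arms *linked* if their averages differ by at most $\gamma$ on every block that both have completed. A *cluster* is a connected component of the resulting graph. An arm is *flat* if all its completed block averages are within $2\gamma$ of its first. Define
$$\mathrm{LCB}_a=\min_f Y_{f,1}-\gamma,\qquad \mathrm{UCB}_a=\max_f Y_{f,1}+\gamma, \tag{5}$$
where $f$ ranges over the flat arms in the cluster of $a$. If there are none, the interval is the whole line. In Lemma 1, arm $a_m$ is always flat and in the cluster of $a$. So on that event, the intervals (5) cover all the means at all times, under any sampling rule.

BatchLinkage samples most arms in round robin order and gives priority to those that look unusually good.

**Algorithm 1: BatchLinkage**

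*Input:* $n,k,r,\delta,\gamma$. Arrange the arms in a cycle with a pointer. No arm is flagged initially. For $t=1,2,\dots$:

1. Give $r$ pulls to each flagged arm that has fewer than $d\ell$ pulls, until these arms or the $b_t$ pulls run out.
2. For each remaining pull, advance the pointer one step, and pull the arm it reaches unless that arm is flagged.
3. If some arm has fewer than $\ell$ pulls, go to the next batch. Otherwise let $\vartheta$ be $2\gamma$ plus the $\lceil\gamma n\rceil$-th largest $Y_{a,1}$. Permanently flag each arm with a completed block average above $\vartheta$.
4. If a set $A$ of $k$ arms has $\min_{a\in A}\mathrm{LCB}_a>\max_{a\notin A}\mathrm{UCB}_a$, output $A$.
5. If every arm has at least $d\ell$ pulls, switch to the fallback.

The fallback is any algorithm with failure rate $\delta/2$, such as Racing [12], run on fresh rewards. It is used from the start if $n$ is too small for Lemma 1 to give failure probability at most $\delta/2$.

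Call $x$ a *baseline* if it is the mean of a non-top arm of multiplicity at least $n/L^2$, and all but $o(n)$ means are at most $x+o(1)$. When $k=o(n)$, inequality (1) shows that the largest mean among such arms is a baseline. Let $B^x$ be the least $B\ge D/r$ with
$$b_1+\dots+b_t\ \ge\ n\,R\big(x,r(B-t)\big)\qquad\text{for all }t\le B. \tag{6}$$
Call an instance *sparse* if $k=o(n)$ and all but $o(n)$ means lie in an interval of length $o(1)$. The remaining means are arbitrary, subject to the gap.

**Theorem 2.** *For every $n$, BatchLinkage is correct with probability at least $1-\delta$ on every instance with a unique top-$k$ set. Fix $\varepsilon>0$ and take $\gamma$ small enough in terms of $\varepsilon$ and $\Delta$. If $x$ is a baseline, then with probability $1-o(1)$ BatchLinkage outputs the top-$k$ arms within $B^x+\varepsilon M$ batches. Every sparse instance has a baseline with $B^x=B^*+o(M)$.*

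So on sparse instances, knowing the means or the future schedule does not improve the leading term.

## 5 The Fixed Budget Setting

On a general instance, arms with different means have different deadlines, and round robin sampling need not meet them. BatchPlan solves the scheduling problem in advance and then guesses which arm should follow which part of the plan. The few arms that contradict the guess get priority.

Let $C=12/\Delta^2$. For a small $\alpha>0$, put
$$y=\lceil3\alpha CL\rceil,\qquad w=\lceil2ny/b\rceil,\qquad B_1=B^*+w .$$
Let $t_1$ be the first $t$ with $b_1+\dots+b_t\ge ny$. Use the blocks of Section 4, with $\gamma$ much smaller than $\alpha$. If arm $a$ has completed $m_a$ blocks, say that it **fits** $\mu_l$ when
$$\ell\sum_{p\le m_a}(Y_{a,p}-\mu_l)^2\le2h_l+\sqrt\gamma L. \tag{7}$$

**Algorithm 2: BatchPlan**

*Input:* $k,r,\alpha,\gamma$, the schedule, and the sorted means.

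1. Compute an integer allocation to roles $1,\dots,n$ over batches $t_1+1,\dots,B_1$. It must leave $\lfloor\alpha b_t\rfloor$ pulls of batch $t$ unused, and give role $i$ at least $\lfloor(1-\alpha)R(\mu_i,r(B_1-t))\rfloor$ pulls by each batch $t$.
2. Sample in round robin order through batch $t_1$. Give arm $a$ the role $\pi(a)$ equal to the rank of $Y_{a,1}$ in decreasing order.
3. After each of batches $t_1,\dots,B_1$, permanently flag $a$ if $h_{\pi(a)}<L/2$, or if a completed block average differs from $\mu_{\pi(a)}$ by more than $3\gamma$.
4. In batches $t_1+1,\dots,B_1+w$, unflagged arms receive their planned pulls. The remaining capacity goes, $r$ pulls each, to flagged arms with fewer than $2CL$ pulls.
5. Output the arms that fit $\mu_i$ for some $i\le k$.

**Theorem 3.** *Fix $\varepsilon\in(0,1)$, set $\alpha=\varepsilon/(13C)$, and take $\gamma$ small enough. For every instance and schedule, and for large $n$, the allocation in Step 1 exists and BatchPlan uses at most $B^*+\varepsilon M$ batches. It outputs the top-$k$ arms with probability $1-o(1)$.*

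Theorems 1 and 3 show that $B^*$ is a sharp threshold.

## 6 Examples

Let $k=n^{\theta+o(1)}$ with $0<\theta<1$, and suppose $k$ arms have mean $\Delta$ and the rest have mean $0$. Solving (2) gives
$$R(0,s)=\frac1{\Delta^2}\Big[2\log k-\big(\Delta\sqrt s-\sqrt{2\log(n-k)}\big)_+^2\Big]_+ . \tag{8}$$
On any instance with gap at least $\Delta$, we have $h_i\le\log k$ and $h_j\le\log(n-k)$ for $i\le k<j$. Hence its $D$ is no larger than here, and its $R(x,s)$ is at most (8) for every $x\le\mu_{k+1}$. By Theorems 1 and 2, BatchLinkage is therefore minimax optimal to within $\varepsilon M$, for every schedule, over all instances with this gap.

Expression (8) is constant for $s\le2\log(n-k)/\Delta^2$. So the entire sequential budget $2n\log k/\Delta^2$ must be available while about $2\log n/(r\Delta^2)$ batches still remain. Enlarging those final batches does not help.

### 6.1 Constant Batch Size

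Let $\beta=b/(rn)$. Substitute (8) into (4) and write $s=2L(1+v)^2/\Delta^2$. In units of $2L/(r\Delta^2)$ batches, we must maximize $(1+v)^2+(\theta-v^2)/\beta$ over $0\le v\le\sqrt\theta$. The maximizer is $\min\{\sqrt\theta,\beta/(1-\beta)\}$, which gives
$$B^*=\frac{2+o(1)}{r\Delta^2}\times\begin{cases}\dfrac{\log k}{\beta}+\dfrac{\log n}{1-\beta}&\text{if }\beta\le\dfrac{\sqrt\theta}{1+\sqrt\theta},\\[3mm]\big(\sqrt{\log k}+\sqrt{\log n}\big)^2&\text{otherwise.}\end{cases}$$
Table 1 compares this with the larger of the two evident requirements and with their sum, which Brent's bound for parallel computation [3] would suggest. Neither is the threshold in general.

*Table 1: Limiting numbers of batches for $\theta=1/4$, in units of $2\log n/(r\Delta^2)$.*

| $\beta$ | $\max\{W(0)/b,\ D/r\}$ | $B^*$ | $W(0)/b+D/r$ |
|---|---|---|---|
| 1/20 | 5.00 | 6.05 | 7.25 |
| 1/10 | 2.50 | 3.61 | 4.75 |
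| 1/5 | 2.25 | 2.50 | 3.50 |
| 1/3 | 2.25 | 2.25 | 3.00 |

### 6.2 The Cost of a Bad Order

Let $\lambda=1+\sqrt{\log(n-k)/\log k}$, and assume $\lambda\Delta\le1$. Suppose a list $b_1,\dots,b_B$ satisfies (6) at gap $\Delta$. Then every reordering satisfies it at gap $\lambda\Delta$.

To see this, let $U_t=(b_1+\dots+b_t)/n$ in the new order. Since $b_t\le rn$,
$$U_t+r(B-t)\ge U_B\ge2\log k/\Delta^2 .$$
The right side is the value of $D$ at gap $\lambda\Delta$, and $R(0,s)\le(D-s)_+$ by Lemma 2 below.

The factor $\lambda$ is asymptotically best possible. In the units of Table 1, take $\theta+o(1)$ units of batches of size $rn$, followed by $1+2\sqrt\theta+o(1)$ units of size $\beta rn$. This satisfies (6) at gap $\Delta$. For the reversed list to satisfy (6) at gap $\lambda'\Delta$, the deadline at the change of size requires
$$\lambda'^2\beta(1+2\sqrt\theta)\ge\theta-(\lambda'\sqrt\theta-1)_+^2-o(1).$$
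As the constant $\beta$ decreases to zero, the least such $\lambda'$ tends to $1+1/\sqrt\theta$.

## 7 Future Work

Three limitations remain. First, on instances that are not sparse, our matching algorithm knows the unordered means and the schedule. We do not know the cost of learning them. Second, the results assume Gaussian rewards, a fixed gap, and $r=o(\log n)$. The error term $\varepsilon M$ is also uninformative when a few batches are far smaller than the rest. Finally, the constant $n_0(\gamma)$ in Lemma 1 is very large, so we make no practical claim for BatchLinkage. A version of its confidence intervals that works at moderate $n$ would be useful.

# Supplementary Material

Throughout, $n$ is large, $C=12/\Delta^2$, and without loss of generality $\varepsilon<1$.

## A Preliminaries and Proof of Proposition 1

For a real $\eta$, call $(x,u,s)$ *$\eta$-ambiguous* if (2) holds with $2h_l+\eta L$ on the right. We call $i$ and $j$ the *witnesses*. We may assume $z\in[\mu_j,\mu_i]$. Decreasing $u$ or $s$ preserves $\eta$-ambiguity.

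**Lemma 2.** *(i) Every 1-ambiguous triple has $u+s\le CL$, and $L\le D\le CL$. The function $R(x,\cdot)$ is nonincreasing and 1-Lipschitz, and $R(x,s)\le(D-s)_+$.*

*(ii) For each $\alpha\in(0,1)$ there is $\eta\in(0,1/2)$, depending only on $\alpha$ and $\Delta$, such that every $\eta$-ambiguous triple satisfies*
$$u+s\le D+\alpha L. \tag{9}$$
*If also $h_a\ge L/2$ and $|\mu_a-x|\le\eta$, then*
$$u\le R(\mu_a,s)+\alpha L, \tag{10}$$
*and, provided $u\ge\alpha L$, the triple $(\mu_a,(1-\alpha)u,(1-\alpha)s)$ is $(-\eta)$-ambiguous.*

*Proof.* (i) Adding the two inequalities gives $(u+s)\Delta^2/2\le6L$. Some bin holds at least $n/(L+1)$ arms, so $D\ge L$. By convexity, if $(x,u,s)$ is $\eta$-ambiguous, then so is $(x,u-v,s+v)$ for $0<v\le u$: replace $z$ by $(vx+sz)/(v+s)$. This gives the Lipschitz property, and the choice $v=u$ gives the bound on $R$.

(ii) Since $(x,0,u+s)$ is $\eta$-ambiguous, $\sqrt{u+s}\le\sqrt D+2\sqrt{\eta L}/\Delta$. This gives (9) for small $\eta$.

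Next suppose $u\ge\alpha L$. For a witness $l$, put $c_l=u(\mu_a-\mu_l)^2+s(z-\mu_l)^2$. Then $c_l\le2h_l+(1+2C)\eta L$. Let $\kappa=\alpha/(4C)$, and require $(2+2C)\eta\le\alpha\kappa$. If $c_l\ge\kappa L$, then $(1-\alpha)c_l\le2h_l-\eta L$, as desired.

The witness across the gap from $a$ has $c_l\ge\alpha\Delta^2L\ge\kappa L$. If the other witness has $c_l<\kappa L$, replace it by $a$ itself. This is valid because
$$s(z-\mu_a)^2\le2s(z-\mu_l)^2+2s(\mu_l-\mu_a)^2\le(2C/\alpha)c_l\le L/2\le2h_a-\eta L .$$
This proves the last assertion.

For (10), apply that assertion with $\alpha'=\alpha/C$, decreasing $\eta$ as needed. Either $u<\alpha'L$, or
$$(1-\alpha')u\le R(\mu_a,(1-\alpha')s)\le R(\mu_a,s)+\alpha's .$$
Both cases give (10). ∎

For a set $S$ of arms and nonnegative integers $\mathbf t=(t_a)_{a\in S}$, define
$$\mathrm{Cap}(\mathbf t)=\sum_{t\ge1}\min\big\{b_t,\ r\,|\{a\in S:t_a\ge t\}|\big\}.$$
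Every allocation satisfies $\sum_{a\in S}T_a(t_a)\le\mathrm{Cap}(\mathbf t)$.

**Lemma 3.** *(i) Let $q_a(t)$, $0\le t\le B$, be nondecreasing with $q_a(0)=0$. An allocation with $T_a(t)\ge q_a(t)$ for all $a,t$ exists if and only if $\sum_{a\in S}q_a(t_a)\le\mathrm{Cap}(\mathbf t)$ for all $S$ and $\mathbf t\in\{0,\dots,B\}^S$. If the demands are integers, the allocation can be chosen integral.*

*(ii) For an integer $w\ge0$, $\mathrm{Cap}(\mathbf t+w\mathbf 1)\ge\mathrm{Cap}(\mathbf t)+w\min\{b,r|S|\}$.*

*Proof.* (i) Form a network with the following edges:

- source to batch $t$, with capacity $b_t$;
- batch $t$ to $(a,t)$, with capacity $r$;
- $(a,t)$ to $(a,t+1)$, with infinite capacity;
- $(a,t)$ to the sink, with capacity $q_a(t)-q_a(t-1)$.

The demands can be met exactly when a flow saturates the sink edges. For each $a$, a finite cut places an initial segment $(a,1),\dots,(a,t_a)$ on the sink side. Placing the batch nodes optimally, its value is $\mathrm{Cap}(\mathbf t)+\sum_a(q_a(B)-q_a(t_a))$. The max-flow min-cut theorem and flow integrality finish the proof.

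(ii) Let $g(t)=r|\{a\in S:t_a\ge t\}|$ for all integers $t$. Since $g$ is nonincreasing and $b_t\ge b$,
$$\min\{b_t,g(t-w)\}-\min\{b_t,g(t)\}\ge\min\{b,g(t-w)\}-\min\{b,g(t)\}.$$
The sum of the right side over $t\ge1$ telescopes to $w\min\{b,r|S|\}$. ∎

**Proof of Proposition 1.** (i) Let $p$ and $q$ be the allocation vectors in batches $t$ and $t+1$. Move linearly from $(p,q)$ toward the coordinatewise pair $(\max(p,q),\min(p,q))$. Stop as soon as the second vector has sum at most $b_t$, which happens by the end of the segment. The first vector then has sum at most $b_{t+1}$. All entries remain in $[0,r]$, and no cumulative count has decreased.

(ii) Necessity follows by summing (3). For sufficiency, fix $S$ and $\mathbf t$. Let $t_0$ be the last $t$ with $b_t\le g(t)$, or $0$ if there is none. By monotonicity of $b_t$ and $g$,
$$\mathrm{Cap}(\mathbf t)=\sum_{t\le t_0}b_t+r\sum_{a\in S}(t_a-t_0)_+\ge\sum_{a\in S}\Big[R(\mu_a,r(B-t_0))+r(t_a-t_0)_+\Big].$$
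By Lemma 2(i), each summand is at least $R(\mu_a,r(B-t_a))$, so Lemma 3 applies. For constant size, the condition reads $B\ge D/r$ and $B\ge j+W(rj)/b$ for integers $0\le j\le D/r$. Since $W$ is nonincreasing, this gives (4). ∎

## B Proof of Theorem 1

We use "position" for the label seen by the algorithm. Let the budget be $B\le B^*-\varepsilon M$, and set $T_a(t)=T_a(B)$ for $t>B$. The main step shows that missing one deadline for a large group of arms forces failure.

**Lemma 4.** *Fix $\eta,c\in(0,1)$. Let $(x,u,s)$ be $(-\eta)$-ambiguous with $u,s$ integers, and let $t_0\ge0$ satisfy $r(B-t_0)\le s$. Let $G$ be a set of at least $\sqrt n$ arms with means within $1/L$ of $x$. Then the probability that the output is correct and at least $c|G|$ arms of $G$ have $T_a(t_0)\le u$ is $O(n^{-\eta/4})$, uniformly in these choices.*

*Proof.* Give each arm an early stack of rewards, used through batch $t_0$, and a late stack of $s$ rewards, used afterward. Call the first $u$ early rewards its *head*.

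Let $Q_1$ be the law of $u$ independent $\mathcal N(x,1)$ variables, conditioned on their centered sum having absolute value at most $L^{2/3}$. Define $Q_2$ in the same way from $s$ variables of mean $z$. Since $u,s\le CL$, both conditioning events have probability $1-o(1)$.

**Marking the arms.** Let $l$ be a witness, and take an arm with mean $\mu$ within $1/L$ of $\mu_l$. The likelihood ratio of its head against mean $x$ is
$$\exp\Big((\mu-x)\sum_{p\le u}(X_p-x)-u(\mu-x)^2/2\Big),$$
and similarly for its late stack against mean $z$. Hence the joint law of its head and late stack dominates, as a measure,
$$\exp\big(-h_l+\eta L/2-O(L^{2/3})\big)\,Q_1\otimes Q_2\ \ge\ \frac{n^{\eta/4}}{N_l}\,Q_1\otimes Q_2 .$$
We may therefore mark each such arm independently as an *impostor* with probability $n^{\eta/4}/N_l$, so that an impostor's head and late stack have law $Q_1\otimes Q_2$. This probability is $o(1)$, because $h_l\ge\eta L/2$. Each impostor is on the same side of the gap as its witness.

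For an arm in $G$, the same likelihood ratio shows that its head law dominates $(1-o(1))Q_1$. We may thus mark it as *plain* with probability $1-c/4$, on an event disjoint from being an impostor, so that a plain arm's head has law $Q_1$. Early rewards beyond the head are independent of the marks, heads, and late stacks.

The *pool* consists of the impostors and the plain arms. By Chebyshev's inequality, except with probability $O(n^{-\eta/4})$:

- each side of the gap has between $n^{\eta/4}/2$ and $2n^{\eta/4}$ impostors;
- at most $c|G|/2$ arms of $G$ are outside the pool.

Condition on such marks. The pool then has at most $2|G|$ arms.

**Many impostors miss the deadline.** Condition further on the algorithm's randomness, the positions and early stacks of arms outside the pool, the head at each pool *position*, and the early rewards beyond the head of each pool *arm*. Pool heads are i.i.d., so the assignment of pool arms to pool positions is still uniform.

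Run the first $t_0$ batches. Reveal which arm occupies a pool position when its $(u+1)$-th pull is requested, handling simultaneous requests in position order. Afterward, reveal the remaining pool arms in position order. Each next position is determined by what has been revealed, so the revealed sequence is a uniform ordering of the pool.

If $c|G|$ arms of $G$ have $T_a(t_0)\le u$, then so do the last $\lceil c|G|/2\rceil$ arms of this ordering. These make up at least a fraction $c/4$ of the pool. By Chebyshev's inequality for the hypergeometric law, they include at least $cn^{\eta/4}/16$ impostors from each side, except with probability $O(n^{-\eta/4})$.

**These impostors cannot be classified.** Let $I$ be the set of impostors with $T_a(t_0)\le u$. Suppose it has $A$ top arms and $A'$ non-top arms. Attach impostors' heads and late stacks to their positions, and condition on everything except the assignment of impostors to impostor positions. This assignment is uniform.

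Permuting the arms of $I$ among their positions changes neither the observations nor $I$. These permutations partition the assignments into classes on which the output is constant. Within a class, the output is correct for a fraction at most $\binom{A+A'}{A}^{-1}$. This is $O(n^{-\eta/4})$ when $A,A'\ge cn^{\eta/4}/16$. ∎

We now prove the theorem. Set $\alpha=\varepsilon/(6C)$.

**Case 1: $rB\le(1-\alpha)D$.** Put $s=rB$ and $\kappa=\alpha^2\Delta^2/32$, and let $i,j$ attain $D$. Choose $z$ with $D(z-\mu_l)^2=2h_l$ for $l\in\{i,j\}$.

If $h_i,h_j\ge\kappa L$, then $(x,0,s)$ is $(-2\alpha\kappa)$-ambiguous for every $x$. Lemma 4, with $t_0=0$ and $G$ a most populous bin, shows that success has probability $o(1)$.

Otherwise, by symmetry assume $h_i<\kappa L$. Since $\sqrt{2h_i}+\sqrt{2h_j}\ge\Delta\sqrt L$,
$$\sqrt s\,(\mu_i-\mu_j)\le(1-\alpha/2)\big(\sqrt{2h_i}+\sqrt{2h_j}\big)\le\sqrt{2h_j}-\alpha\Delta\sqrt L/4 .$$
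Thus $s(\mu_i-\mu_j)^2\le2h_j-2\kappa L$. Use the construction of Lemma 4 with $u=t_0=0$ and $z=\mu_i$. Arm $i$ itself can be marked as an impostor with probability $1-o(1)$. The number of impostors near $\mu_j$ tends to infinity in probability. The final step of that proof again gives success probability $o(1)$.

**Case 2: $rB>(1-\alpha)D$.** Let $B'=B^*-1$ and $w=\lfloor\varepsilon M/2\rfloor$. Since $\alpha D/r\le\varepsilon M/6$, we have $B'\ge D/r+w$. As $B'$ is not feasible, Lemma 3 gives $S$ and $\mathbf t'$ with
$$\sum_{a\in S}R(\mu_a,s_a)>\mathrm{Cap}(\mathbf t'),\qquad s_a=r(B'-t'_a).$$
Remove from $S$ the arms whose terms vanish. Then $s_a<D$, so $t_a:=t'_a-w\ge0$.

Also $R(\mu_a,s_a)\le D-s_a\le rt'_a$. If $r|S|\le b$, then $\mathrm{Cap}(\mathbf t')=\sum_{a\in S}rt_a'$, which contradicts the last display. So $r|S|>b$, and Lemma 3(ii) shows that every run satisfies
$$\sum_{a\in S}\big[R(\mu_a,s_a)-T_a(t_a)\big]\ge wb\ge\varepsilon nL/3 .$$
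Call an arm *short* if its term is at least $\varepsilon L/6$. No term exceeds $CL$, so at least $\alpha n$ arms are short.

Group the arms of $S$ by bin and by the value of $s_a$. This gives $O(L^2)$ deterministic groups. Those smaller than $\sqrt n$ hold $o(n)$ arms in total. So in every run, some group of size at least $\sqrt n$ has a fraction at least $\alpha/2$ of short arms.

Fix a group $G$ of size at least $\sqrt n$, with common values $s_a=s$ and $t_a=t_0$. Let $x$ be a mean in $G$ maximizing $R(x,s)$. If $G$ can contain a short arm, then $R(x,s)\ge\varepsilon L/6\ge\alpha L$, and each short arm in it has
$$T_a(t_0)\le u:=\lfloor(1-\alpha)R(x,s)\rfloor .$$
Moreover,
$$r(B-t_0)=s-r(B'-B-w)\le s-\varepsilon L/3\le(1-\alpha)s .$$
Arms of $G$ have $h_a\ge L/2$. By Lemma 2(ii), $(x,u,\lfloor(1-\alpha)s\rfloor)$ is $(-\eta)$-ambiguous for a constant $\eta>0$. Lemma 4 and a union bound over groups show that success has probability $O(L^2n^{-\eta/4})=o(1)$. ∎

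## C Proof of Lemma 1

Constants in this section depend only on $\gamma$. Let $\rho=\gamma^3/16$. Fix a bin with $N\ge1$ arms and a point $\nu$ in it, and put
$$\phi(v)=\frac\ell2\|v-\nu\mathbf 1\|_2^2 .$$
Recall that $Y_a\sim\mathcal N(\mu_a\mathbf 1,I/\ell)$, and that $\Pr(\chi^2_d>q)=O(q^{d/2}e^{-q/2})$ for $q\ge1$. Since $|\mu_a-\nu|\le1/L$, a union bound shows that all arms in the bin satisfy
$$\phi(Y_a)\le\log N+\rho L, \tag{11}$$
except with probability $O(L^{d/2}n^{-\rho})$.

Tile $\mathbb R^d$ by cubes of side $1/L$. There are $O(L^d)$ cubes containing a point $v$ with $\phi(v)\le\log N-\rho L$. On such a cube, the density of each $Y_a$ from the bin is $\Omega(e^{-\phi(v)})$, because $v$ is bounded and $\ell/L=O(1)$. So the cube is empty with probability at most $\exp(-\Omega(n^\rho L^{-d}))$.

A union bound over cubes and bins now shows that, with probability at least $1-n^{-\rho/2}$, inequality (11) holds for every arm and all these cubes are occupied.

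On this event, take an arm $a$ in the bin. If $\|Y_a-\nu\mathbf 1\|_2\le\gamma/2$, then $m=0$ works. Otherwise walk along the segment from $Y_a$ to $\nu\mathbf 1$ in steps of length $\gamma/2$, allowing a shorter last step. Every point $v$ reached after $Y_a$ satisfies
$$\phi(v)\le\phi(Y_a)-\ell\gamma^2/8\le\log N-\rho L .$$
So its cube contains some $Y_{a_q}$. Consecutive vectors differ by at most $\gamma/2+2/L\le\gamma$ in each coordinate, and the last is within $2/L$ of $\mu_a\mathbf 1$ in each coordinate. ∎

## D Proof of Theorem 2

**Correctness.** On the event of Lemma 1, all intervals (5) are valid, so an output in Step 4 is correct. If there is no such output, the fallback is reached after finitely many batches. The total failure probability is at most $\delta$.

**A good event.** With probability $1-o(1)$, the event of Lemma 1 holds, and
$$\ell\|Y_a-\mu_a\mathbf 1\|_2^2\le2h_a+\gamma L\qquad\text{for all }a. \tag{12}$$
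The latter follows from the $\chi^2$ tail bound and (1). Call $a$ *typical* if $\|Y_a-\mu_a\mathbf 1\|_\infty\le\gamma$. By Markov's inequality, we may also assume that all but $o(n)$ arms are typical.

By (12), each arm fits its own mean in the sense of (7). Call an arm *doubtful* if it fits both a top mean and a non-top mean. Note that $L/\sqrt\gamma\le d\ell\le3L/\sqrt\gamma$, and take $\gamma$ small enough that $d\ell>2CL$.

**Pull counts.** All but $o(n)$ arms have $Y_{a,1}\le x+2\gamma$, so $\vartheta\le x+4\gamma$. A typical flagged arm has $Y_{a,1}>\vartheta-2\gamma$, so at most $2\gamma n$ arms are ever flagged. The number $F$ of pulls made in Step 1 is therefore at most $12\sqrt\gamma\,nL$. At most $F/b$ batches are exhausted by that step.

Let $w=\lfloor\varepsilon M/2\rfloor$ and $B=B^x+2w$. For small $\gamma$, we have $F/b\le w/4$, and $\vartheta$ is computed before batch $w$. Suppose the algorithm has not stopped earlier, and examine it after batch $B$, or when all arms reach $d\ell$ pulls if that comes first. We show that Step 4 stops at that time.

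Consider an arm with $m_a<d$ completed blocks. Let $t$ be the batch after which it was flagged, with $t=B$ if it never was. The two sampling steps give
$$T_a(t)\ge\frac{b_1+\dots+b_t-F}{n}-1, \tag{13}$$
$$m_a\ell\ge T_a(t)+r(B-t-F/b)-\ell\ge T_a(t)+r(B^x+w-t)+\varepsilon L/4. \tag{14}$$
In particular, every arm flagged by batch $w$ has
$$m_a\ell\ge D':=D+\varepsilon L/4, \tag{15}$$
and this also holds when $m_a=d$.

**Claim.** *No arm is doubtful, and every top arm has a completed block average above $x+6\gamma$.*

Suppose $a$ violates the claim. Let $u\le m_a\ell$ be any multiple of $\ell$ such that the first $u/\ell$ block averages are at most $x+6\gamma$, and put $s=m_a\ell-u$. We first show that $(x,u,s)$ is $38\sqrt\gamma$-ambiguous. For $Y\le x+6\gamma$ and $x\le\mu\le1$,
$$(Y-\mu)^2\ge(x-\mu)^2-12\gamma . \tag{16}$$
The resulting error over all blocks is at most $12\gamma d\ell\le36\sqrt\gamma L$.

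Suppose $a$ is doubtful, fitting $\mu_i$ and $\mu_j$ with $i\le k<j$. Let $z$ be the average of its remaining completed blocks, arbitrary if $s=0$. Then (16) and convexity give the required inequality for $i$, and also for $j$ if $\mu_j\ge x$. If $\mu_j<x$, replace $j$ by the baseline arm and $z$ by $\max\{z,x\}$. This does not increase the cost for $i$. The baseline arm has $h\ge L-2\log L$, and its cost is
$$s(z-x)_+^2\le s(z-\mu_j)^2\le2L+\sqrt\gamma L .$$
If instead $a$ is a top arm with all completed averages at most $x+6\gamma$, take $z=x$, with $a$ and the baseline arm as witnesses. Then (12) and (16) apply.

Choose $\gamma$ so that Lemma 2(ii) applies to these triples with $\alpha=\varepsilon/8$. Taking $u=0$ in (9) gives $m_a\ell<D'$. So $m_a<d$, and $t>w$ by (15).

Now let $u$ be $\ell$ times the number of blocks completed before batch $t$. Their averages are at most $\vartheta$, and $T_a(t)-2\ell\le u\le T_a(t)$. Put $t^\circ=\min\{t-w,B^x\}$. By (14), $s\ge r(B^x-t^\circ)$. By (13) and (6),
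$$u\ge R\big(x,r(B^x-t^\circ)\big)+\frac{wb-F}{n}-1-2\ell\ge R(x,s)+\varepsilon L/4 .$$
This contradicts (10) and proves the claim.

**No cluster crosses the gap.** Suppose $a$ and $a'$ are linked and on opposite sides, with $m_a\le m_{a'}$. By (12) and the triangle inequality,
$$\ell\sum_{p\le m_a}(Y_{a,p}-\mu_{a'})^2\le\big(\sqrt{2h_{a'}+\gamma L}+\gamma\sqrt{d\ell}\big)^2\le2h_{a'}+10\gamma^{3/4}L .$$
For small $\gamma$, arm $a$ therefore fits $\mu_{a'}$ and is doubtful, a contradiction.

**The intervals separate.** Let $f$ be a flat top arm. By the claim, $Y_{f,1}>x+4\gamma\ge\vartheta$. So $f$ was flagged as soon as $\vartheta$ was computed. Flatness, (12), and (15) give
$$Y_{f,1}\ge\mu_f-\sqrt{2h_f/D'}-3\sqrt\gamma .$$
Let $g$ be a flat non-top arm. If $Y_{g,1}>\vartheta$, the same argument bounds $Y_{g,1}$ from above. Otherwise $Y_{g,1}\le x+4\gamma$. In both cases, for some $j>k$,
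$$Y_{g,1}\le\mu_j+\sqrt{2h_j/D'}+4\sqrt\gamma .$$
By the definition of $D$,
$$Y_{f,1}-Y_{g,1}\ge\Delta\big(1-\sqrt{D/D'}\big)-7\sqrt\gamma .$$
Since $D'/D\ge1+\varepsilon/(4C)$, this exceeds $2\gamma$ for small $\gamma$. Every cluster contains a flat arm by Lemma 1. Hence Step 4 outputs the top arms.

**Sparse instances.** By (1), we can choose the baseline $x$ inside the short interval. All but $o(n)$ arms then have $\mu_a=x+o(1)$ and $h_a\ge L/2$. By (10), $nR(x,s)\le W(s)+o(nL)$ uniformly in $s$.

Summing (3) gives $b_1+\dots+b_t\ge W(r(B^*-t))$. Delaying every deadline by $w'$ batches adds at least $w'b$ to the left side. So (6) holds at $B^*+w'$ for some $w'=o(M)$, and $B^x\le B^*+o(M)$. The reverse inequality follows from Theorem 1 and the stopping time just proved, since $\varepsilon$ is arbitrary. ∎

## E Proof of Theorem 3

The algorithm uses $B=B^*+2w$ batches, and $2w\le13\alpha CM=\varepsilon M$ for large $n$.

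**The plan exists.** Let $\mathrm{Cap}'$ be defined with batch sizes $0$ for $t\le t_1$ and $b_t-\lfloor\alpha b_t\rfloor$ afterward. The demands in Step 1 vanish for $t\le w$. So it suffices to check Lemma 3(i) for vectors $\mathbf t+w\mathbf 1$ on a set $S$, with $0\le t_a\le B^*$.

We have $\sum_{t\le t_1}b_t\le2ny\le wb$, and so $t_1\le w$. Thus the first $t_1$ batches contribute at most $w\min\{b,r|S|\}$ to $\mathrm{Cap}(\mathbf t+w\mathbf 1)$. By Lemma 3(ii) and feasibility of $B^*$,
$$\mathrm{Cap}'(\mathbf t+w\mathbf 1)\ge(1-\alpha)\,\mathrm{Cap}(\mathbf t)\ge(1-\alpha)\sum_{a\in S}R\big(\mu_a,r(B^*-t_a)\big).$$
This is the required condition.

**Few arms are flagged.** Work on the good event of Section D. Sorted matching minimizes total absolute difference, so
$$\sum_a|Y_{a,1}-\mu_{\pi(a)}|\le\sum_a|Y_{a,1}-\mu_a| .$$
The right side has expectation $O(n/\sqrt\ell)$. So with probability $1-o(1)$, all but $o(n)$ arms are typical and satisfy $|Y_{a,1}-\mu_{\pi(a)}|\le\gamma$. By (1), only $o(n)$ roles have $h_i<L/2$. Hence only $o(n)$ arms are flagged.

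If $b>\alpha rn$, the reserved capacity gives every flagged arm $r$ pulls per batch until it has $2CL$ pulls. If $b\le\alpha rn$, then $w\ge6CL/r$. Flagged arms exhaust only $o(M)\le w/2$ of the final $w$ batches, so each of them reaches $2CL$ pulls.

**No arm is doubtful.** Take $\gamma$ small enough that Lemma 2(ii) applies to $19\sqrt\gamma$-ambiguous triples. Suppose $a$ is doubtful at the end, and put $x=\mu_{\pi(a)}$. By convexity, $(x,0,m_a\ell)$ is $\sqrt\gamma$-ambiguous. So (9) gives $m_a\ell\le D+\alpha L$, and $a$ has fewer than $2CL$ pulls. If it was flagged, we must have $b>\alpha rn$, and it received $r$ pulls in every subsequent batch.

Let $t$ be the batch after which $a$ was flagged, with $t=B_1$ if it never was. If $t\le w$, then
$$m_a\ell\ge r(B^*+w)-\ell\ge D+2y-\ell>D+\alpha L,$$
a contradiction. So $t>w\ge t_1$, which implies $h_{\pi(a)}\ge L/2$.

Let $u$ be $\ell$ times the number of blocks completed before batch $t$, and let $s=m_a\ell-u$. Those blocks have averages within $3\gamma$ of $x$. Replacing them by $x$ changes the left side of (7) by at most $6\gamma d\ell\le18\sqrt\gamma L$ in the unfavorable direction. Averaging the other blocks shows that $(x,u,s)$ is $19\sqrt\gamma$-ambiguous.

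If $a$ was flagged, then $s\ge r(B-t)-\ell\ge r(B_1-t)$. Otherwise $s\ge0=r(B_1-t)$. In both cases, the initial and planned pulls give
$$u\ge y+(1-\alpha)R\big(x,r(B_1-t)\big)-1-2\ell>R(x,s)+\alpha L .$$
This contradicts (10).

Every arm fits its own mean, and none is doubtful. The arms that fit a top mean are therefore exactly the top-$k$ arms. ∎
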